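# Padding the Attack: A Short Proof of the BagFlip Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

BagFlip, due to Zhang, Albarghouthi and D'Antoni, protects a learning algorithm from data poisoning by training it on a random bag of noisy examples. Its main theorem gives the exact worst-case probability of keeping a prediction, over all attacks and all algorithms. We give a short, self-contained proof. We append *dummy coordinates*, which the algorithm ignores, until every attack uses its whole budget. All attacks then have the same likelihood ratios with the same probabilities, and one pointwise inequality finishes the argument. The proof needs no divergences, convexity, duality or enumeration of vectors. It covers all of BagFlip's threat models, tightness and the multi-class case. We also recover BagFlip's recurrence and its relaxation theorem.

## 1 Introduction

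A poisoning attacker edits training data in order to steer a later prediction. The attack is called *trigger-less* if the test input stays intact, and a *backdoor* if the test input is edited too. BagFlip [1] certifies predictions against both by randomized smoothing [2]: it samples a bag of training examples, adds noise to the bag and the test input, and takes a vote.

Consider an attacker who may change two pixels in each of $r$ images. The attacker might change two pixels in some images, one in others, and none in the rest. Each choice gives a different distribution of noisy bags, and a certificate has to cover all of them.

A proof of the certificate therefore has three tasks: (1) identify the **worst attack**, (2) identify the **worst algorithm**, and (3) compute the **probabilities** that enter the bound. The original proof cites earlier lemmas for the first two and counts outcomes for the third. Recent frameworks treat such tasks through families of divergences [6, 7].

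This paper handles the first task by *padding* (Section 4). When an attack leaves some of its budget unused, we spend the remainder on coordinates that the algorithm never reads. The algorithm behaves exactly as before, and the third task now has the same answer for every attack. The second task is the classical Neyman–Pearson inequality (Section 5). Section 6 treats the relaxed certificate.

The main result, Theorem 3, is that of [1]; our contribution is its proof. That proof consists of the first three arguments in Appendix B and invokes no outside result.

## 2 Related Work

Some proofs partition the outcomes by likelihood ratio. Lee et al. [3] did so for flipping noise, counting the vectors at given distances from two inputs. Jia et al. [4] treated bagging without noise. BagFlip combines the two. For the claim that a maximal attack is worst, it cites Lemma 4 of [3]. As stated, that lemma compares pairs of inputs at the same distance, so a further argument is needed for smaller attacks. Bojchevski et al. [5] observed that only the changed coordinates matter, which removes the counting and the dependence on dimension. We use their observation.

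Some proofs pass through divergences. Dvijotham et al. [8] reduced certification to a convex program with $f$-divergence constraints. Saxena et al. [6] obtained backdoor certificates from privacy profiles and dominating pairs. The closest work is that of Rose and Oprea [7], whose framework includes BagFlip's smoothing distribution and gives dimension-free formulas for flipping noise. These frameworks are much more general than our argument. Section 7 compares the steps involved.

Other ingredients are classical. The inequality in Lemma 2 is that of Neyman and Pearson [9], in the discrete form used in [3]. Padding is an elementary instance of Blackwell's principle that extra observations cannot hurt a test [10]. Convolving log-likelihood ratios is standard in privacy accounting [11]. Theorem 5 uses J. C. P. Miller's recurrence for powers of a series [12].

## 3 Problem Definition

Let $D$ be a list of $n$ labeled examples and let $\mathbf x$ be a test input. Feature vectors lie in $\{0,\dots,K\}^d$, where $K\ge1$.

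**Threat models.** An *attack* changes at most $r\le n$ training examples, each in at most $s\ge 1$ *exposed* coordinates. It also changes at most $s_0$ features of $\mathbf x$. A trigger-less attack has $s_0=0$. The three perturbation functions of [1] are as follows.

| Perturbation | Exposed coordinates | Training budget | $s_0$ for a backdoor |
|---|---|---|---|
| $\mathrm F_s$ | the features | $s\le d$ | $s$ |
| $\mathrm{FL}_s$ | the features and the label | $s\le d+1$ | $\min(s,d)$ |
| $\mathrm L$ | the label | $s=1$ | not applicable |

A larger budget is equivalent to the largest one shown. As in [1], an exposed label is treated as one more coordinate with values in $\{0,\dots,K\}$. An attack is *maximal* if it changes exactly $r$ examples, each in exactly $s$ coordinates, and exactly $s_0$ test features. Maximal attacks exist.

**Smoothing distribution.** Fix $k\ge1$ and $\rho\in[0,1]$, and put $\gamma=(1-\rho)/K$.

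1. Draw indices $w=(w_1,\dots,w_k)$ independently and uniformly from $\{1,\dots,n\}$.
2. List the exposed coordinates of the selected examples, followed by the test features. Call this list $a(w)$. If $s_0=0$, the test features may be left out.
3. Independently keep each entry with probability $\rho$, or move it to each of the other $K$ values with probability $\gamma$. Call the result $z$.

The *outcome* is $o=(w,z)$. Coordinates outside the list are neither attacked nor noised, so $w$ determines them. Let $\mu$ be the law of the outcome. An attack replaces $a(w)$ by a list $\tilde a(w)$, and $\mu$ by a law $\tilde\mu$.

**The certificate.** Fix a label $y^*$. An algorithm defines a *test* $f$, where $f(o)\in[0,1]$ is its probability of predicting $y^*$ on outcome $o$. Write $\mu(f)=\sum_o\mu(o)f(o)$. Following [1, Appendix A and Theorem B.1], outcomes record the indices and the worst-case algorithm may randomize, so every test counts as an algorithm. Ordinary learners, which ignore the indices, are a special case. We want to determine

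$$
\mathrm{lb}(p)=\min\{\tilde\mu(f):\ \tilde\mu\text{ comes from an attack},\ \mu(f)=p\}.
$$

If $\mu(f)=p$ and $\mathrm{lb}(p)>1/2$, no attack changes the smoothed prediction. The set of attacks grows with $r$, so the largest such $r$ can be found by binary search.

## 4 Padding: One Testing Problem for Every Attack

Fix an attack, and fix a set $I$ of exactly $r$ indices that contains all the changed examples. Let $c=c(w)$ be the number of draws that fall in $I$, counted with repetition. The lists $a(w)$ and $\tilde a(w)$ differ in at most $s_0+cs$ positions.

**Dummy coordinates.** Append zeros to $a(w)$, and equally many ones to $\tilde a(w)$, until the lists differ in *exactly* $s_0+cs$ positions. Apply the usual noise to the longer lists. Call the resulting laws $\mu^+$ and $\tilde\mu^+$. A test acts on a padded outcome by ignoring the appended entries. A maximal attack receives no padding.

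**Cells.** For a padded outcome $(w,z)$, let $\Delta$ and $\tilde\Delta$ be the Hamming distances from $z$ to the padded clean list and the padded attacked list. Put $t=\Delta-\tilde\Delta$, and let $\mathcal L_{c,t}$ be the set of outcomes with the given values of $c$ and $t$. Throughout, we discard outcomes that have probability zero under both laws, and we discard empty cells. Define

$$
h(X)=\rho X^{-1}+(1-\rho-\gamma)+\gamma X,
\qquad
T(c,t)=[X^t]\,h(X)^{s_0+cs},
$$

where $[X^t]$ extracts the coefficient of $X^t$.

**Lemma 1 (Padding).** *For every attack:*

*(a) Every test $f$ on the original outcomes satisfies $\mu^+(f)=\mu(f)$ and $\tilde\mu^+(f)=\tilde\mu(f)$.*

*(b) On $\mathcal L_{c,t}$, the ratio $\mu^+(o)/\tilde\mu^+(o)$ equals $(\gamma/\rho)^t$.*

*(c) With $\mathrm{Binom}$ denoting the binomial mass function,*

$$
\mu^+(\mathcal L_{c,t})=\mathrm{Binom}(c;k,r/n)\,T(c,t),
\qquad
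\tilde\mu^+(\mathcal L_{c,t})=\mathrm{Binom}(c;k,r/n)\,T(c,-t).
$$

For $\rho\in\{0,1\}$, the power in (b) is read as its limit in $[0,\infty]$. None of the values in (b) and (c) depends on the attack.

**Example 1.** Take $n=2$, $k=r=K=1$, $d=s=2$, $s_0=0$ and $\rho=3/4$. Suppose the attack changes the first example from $00$ to $10$. When that example is drawn, the padded lists are $000$ and $101$. They differ in two positions, as they would under a maximal attack. When the other example is drawn, nothing is appended.

## 5 A Direct Approach to the Certified Radius

### 5.1 The Neyman–Pearson Lemma

Let $P$ and $Q$ be nonnegative measures on a finite set $\Omega$. Partition $\Omega$ into cells $\mathcal L_1,\dots,\mathcal L_m$ on which $P(o)/Q(o)$ takes constant values $\eta_1\ge\dots\ge\eta_m$ in $[0,\infty]$. Write $P_j=P(\mathcal L_j)$ and $Q_j=Q(\mathcal L_j)$.

For $0<p\le P(\Omega)$, let $i$ be the least index with $\sum_{j\le i}P_j\ge p$. The *greedy test* $g_p$ equals $1$ on the cells before $\mathcal L_i$, equals $(p-\sum_{j<i}P_j)/P_i$ on $\mathcal L_i$, and equals $0$ on the later cells. Thus $P(g_p)=p$, and the *greedy value* is

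$$
Q(g_p)=\sum_{j<i}Q_j+\Big(p-\sum_{j<i}P_j\Big)\Big/\eta_i. \tag{1}
$$

For $p=0$, the greedy test and its value are zero.

**Lemma 2 (Neyman–Pearson).** *Every test $f$ with $P(f)\ge p$ satisfies $Q(f)\ge Q(g_p)$.*

The two lemmas give the main theorem, which is Theorem 5.1 of [1] together with the ratios and masses needed to evaluate it.

**Theorem 3 (The BagFlip certificate).** *Let $\hat\mu$ be the law under any maximal attack, and let $p\in[0,1]$.*

*(a) For any partition into cells of constant ratio $\mu/\hat\mu$, the bound $\mathrm{lb}(p)$ equals the greedy value (1) for $(P,Q)=(\mu,\hat\mu)$. One may use the cells $\mathcal L_{c,t}$, with the ratios and masses of Lemma 1.*

*(b) Every attack and every test with $\mu(f)\ge p$ satisfy $\tilde\mu(f)\ge\mathrm{lb}(p)$.*

*(c) The maximal attack and its greedy test attain equality.*

**Example 2.** In Example 1, the values $t=-2,0,2$ have clean masses $\frac9{32},\frac{22}{32},\frac1{32}$ and attacked masses $\frac1{32},\frac{22}{32},\frac9{32}$. Hence $\mathrm{lb}(7/8)=\frac1{32}+\frac{19}{32}=\frac58$.

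### 5.2 Computing the Certificate

For a maximal attack, our cells are those of [1], so Lemma 1(b) is Theorem 5.2 there. Lemma 1(c) and the next statement give Theorems 5.3 and 5.4. Let $L(u,v;s,d)$ count the vectors in $\{0,\dots,K\}^d$ at distances $u$ and $v$ from two fixed vectors that are at distance $s$.

**Theorem 4 (BagFlip's formulas).** *For a backdoor attack with $\mathrm F_s$,*

$$
T(c,t)=\sum_{\substack{0\le u_j,v_j\le d\\ \sum_{j=0}^c(u_j-v_j)=t}}\ \prod_{j=0}^c L(u_j,v_j;s,d)\,\gamma^{u_j}\rho^{d-u_j},
$$

*and, for $c\ge1$,*

$$
T(c,t)=\sum_{t_1}T(c-1,t-t_1)\,T(0,t_1).
$$

*In the other threat models, each factor uses its own budget and number of coordinates, and $[X^{t_1}]h^s$ replaces $T(0,t_1)$.*

**A single polynomial.** The counts $L$ are not needed to evaluate the certificate. The ratio depends only on $t$, so we may merge the cells over $c$. By the binomial theorem, the merged cells have masses

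$$
P_t=[X^t]\;h(X)^{s_0}\Big(1-\frac rn+\frac rn\,h(X)^s\Big)^{k},
\qquad Q_t=P_{-t}. \tag{2}
$$

**Theorem 5 (Running time).** *For given $r$ and $p$, the exact value of $\mathrm{lb}(p)$ can be computed with $O(ks\min(k,s))$ arithmetic operations.*

For $s=1$ this is $O(k)$. The algorithm of [1] takes $O(d^3+k^2d^2)$ operations to build a table, and $O(k^2d)$ for each evaluation.

## 6 A Short Route to the Relaxed Certificate

BagFlip can also keep only some of the cells. Let $B$ be the union of the kept cells, and put $\delta=\hat\mu(B^c)$. Let $\mathrm{lb}_\delta(p)$ be the greedy value on $B$ with budget $\max(0,\,p-\mu(B^c))$.

**Theorem 6 (Relaxation; [1, Theorem 6.1]).** $\ \mathrm{lb}_\delta(p)\le\mathrm{lb}(p)\le\mathrm{lb}_\delta(p)+\delta$.

The idea is to give the discarded cells zero cost. It appears in [1] as a knapsack motivation for a proof by cases and induction. We use it as the proof itself.

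**Example 3.** Discarding $t=2$ in Example 2 gives $\mathrm{lb}_\delta(7/8)=19/32$, with $\delta=9/32$.

## 7 Comparison with Existing Proofs

The table lists what each route uses. The middle column follows the account in the main text of [7].

| Step | BagFlip [1] | Divergence route [7] | This paper |
|---|---|---|---|
| Worst attack | Cited to [3] | Worst-case pairs for flipping noise, and their closure under products | Append dummy coordinates |
| Worst algorithm | Neyman–Pearson lemma, cited | The convex program of [8], and its tightness for hockey-stick divergences | One pointwise inequality |
| Bagging | Count index sequences | Joint convexity over groups of bags | $c$ is binomial |
| Noise | Count vectors by two distances | A hockey-stick profile for each group | A power of $h$ |

**The main saving is that we never compare the bounds of two attacks.** The divergence route proves an ordering between attacks and then converts it into a bound on tests. After padding, the greedy value is the same number for every attack. Tightness also needs no separate argument, because a maximal attack is its own padding.

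## 8 Conclusion, Limitations, and Future Work

The BagFlip certificate follows from padding and the Neyman–Pearson inequality. We note three limitations. First, tightness is meant as in [1], over all tests on outcomes that record the indices. A particular learner on a particular dataset may admit a better bound. Second, Theorem 5 counts arithmetic operations, not bit operations, and we report no experiments. Third, the proof uses the fact that all changed coordinates behave alike. If labels and features have different noise levels, one can still pad each kind separately, but the resulting bound need not be tight under a shared budget. A similarly short exact treatment of that case would be useful.

## Appendix A: The Multi-class Case

Define $\mathrm{ub}(p')=1-\mathrm{lb}(1-p')$, and use the cells of a maximal attack.

**Theorem 7 (Multi-class certificate; [1, Theorems B.1 and B.2]).** *Let $p+p'\le1$.*

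*(a) Suppose that under $\mu$ an algorithm predicts $y^*$ with probability at least $p$, and another label $y'$ with probability at most $p'$. Under every attack, these probabilities are at least $\mathrm{lb}(p)$ and at most $\mathrm{ub}(p')$, respectively.*

*(b) If $p'>0$ and $i$ is the largest index with $\sum_{j\ge i}P_j\ge p'$, then*

$$
\mathrm{ub}(p')=\sum_{j>i}Q_j+\Big(p'-\sum_{j>i}P_j\Big)\Big/\eta_i .
$$

*(c) Under a maximal attack, a single algorithm attains both bounds. It uses a third label only if $p+p'<1$.*

*(d) With $B$ and $\delta$ as in Section 6, let $\mathrm{ub}'$ be the largest value of $\hat\mu(f)$ over tests supported on $B$ with $\mu(f)\le p'$. Then $\mathrm{ub}_\delta=\mathrm{ub}'+\delta$ satisfies $\mathrm{ub}(p')\le\mathrm{ub}_\delta\le\mathrm{ub}(p')+\delta$.*

The last inequality is printed with its direction reversed in [1, Theorem B.2].

## Appendix B: Proofs

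**Proof of Lemma 1.**

(a) Given $w$, the entries are noised independently. Summing over the values of the appended entries therefore recovers $\mu$ and $\tilde\mu$.

(b) If the padded lists have length $\ell$, then

$$
\mu^+(w,z)=n^{-k}\gamma^{\Delta}\rho^{\ell-\Delta},
\qquad
\tilde\mu^+(w,z)=n^{-k}\gamma^{\tilde\Delta}\rho^{\ell-\tilde\Delta},
$$

with $0^0=1$. For $0<\rho<1$, divide. For $\rho=1$, an outcome that was not discarded has $\Delta=0$ or $\tilde\Delta=0$, so its ratio is $\infty$, $1$ or $0$ as $t$ is negative, zero or positive. For $\rho=0$, it has $\Delta=\ell$ or $\tilde\Delta=\ell$, and the three ratios are $0$, $1$ and $\infty$.

(c) Since $|I|=r$, the count $c$ is binomial with parameters $k$ and $r/n$. Given $w$, the value $t$ is a sum of independent contributions, one from each position. Positions where the two lists agree contribute $0$. Under $\mu^+$, each of the other $s_0+cs$ positions contributes

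- $-1$ if it shows the clean value, which has probability $\rho$;
- $+1$ if it shows the attacked value, which has probability $\gamma$;
- $0$ otherwise.

Hence $\mathbb E[X^t\mid w]=h(X)^{s_0+cs}$. Under $\tilde\mu^+$, the probabilities of $-1$ and $+1$ are exchanged, which reflects the law of $t$. ∎

**Proof of Lemma 2.** The case $p=0$ is trivial. Otherwise $P_i>0$, so $\lambda=1/\eta_i$ is finite and nonnegative. At every outcome,

$$
\big(f(o)-g_p(o)\big)\big(Q(o)-\lambda P(o)\big)\ge0 .
$$

Indeed, both factors are nonpositive before $\mathcal L_i$, the second vanishes on $\mathcal L_i$, and both are nonnegative after it. Summing gives $Q(f)-Q(g_p)\ge\lambda\,(P(f)-p)\ge0$. ∎

**Proof of Theorem 3.** Let $V$ be the greedy value for $(\mu^+,\tilde\mu^+)$ with the cells $\mathcal L_{c,t}$, breaking ties in a fixed order. By Lemma 1(b) and (c), $V$ is the same for every attack. If $\mu(f)\ge p$, then $\mu^+(f)\ge p$ by Lemma 1(a), so Lemma 2 gives

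$$
\tilde\mu(f)=\tilde\mu^+(f)\ge V .
$$

A maximal attack has no padding. Its greedy test is therefore a test on the original outcomes, with $\mu(g_p)=p$ and $\hat\mu(g_p)=V$. Thus $\mathrm{lb}(p)=V$. By Lemma 2, every other partition of constant ratio has the same greedy value, namely $\min\{\hat\mu(f):\mu(f)\ge p\}$. ∎

**Proof of Theorem 4.** Take two vectors of length $d$ at distance $s$, and noise the first. Compute $\mathbb E[X^{\Delta-\tilde\Delta}]$ by grouping the results according to their two distances, and again as in Lemma 1(c). This gives

$$
\sum_{u,v}L(u,v;s,d)\,\gamma^u\rho^{d-u}X^{u-v}=h(X)^s .
$$

Multiply $c$ such identities for the training examples and one for the test input, each with its own budget and length. The coefficient of $X^t$ gives the first formula. The recurrence is the coefficient of $X^t$ in $h^{s_0+cs}=h^{s_0+(c-1)s}\,h^s$. ∎

**Proof of Theorem 5.** Let $U=\sum_{j=0}^m u_jX^j$ with $u_0\ne0$, and write $U^e=\sum_i v_iX^i$. Comparing coefficients in $U\,(U^e)'=e\,U'\,U^e$ gives

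$$
v_0=u_0^e,
\qquad
v_i=\frac1{i\,u_0}\sum_{j=1}^{\min(i,m)}\big((e+1)j-i\big)\,u_j\,v_{i-j}\quad(i\ge1).
$$

So $U^e$ costs $O(e(m+1)^2)$ operations. Any nonzero Laurent polynomial takes this form after multiplication by a power of $X$. In particular, $h^e$ costs $O(e)$ operations.

There are now two ways to compute (2); recall that $s_0\le s$.

- Compute $h^{s_0+cs}$ for $c=0,\dots,k$, and add these with the binomial weights. This costs $O(k^2s)$.
- Apply the recurrence to $1-\frac rn+\frac rn h^s$, with $m\le2s$ and $e=k$. Then multiply by $h$ a further $s_0$ times. This costs $O(ks^2)$.

Use the cheaper one. There are $O(ks)$ merged cells, and their ratios are monotone in $t$. One pass therefore evaluates (1), using $1/\eta_i=Q_i/P_i$. ∎

**Proof of Theorem 6.** Minimize $\hat\mu(f\mathbf 1_B)$ over tests with $\mu(f)\ge p$. We may set $f=1$ outside $B$, since this keeps the constraint and does not affect the objective. What remains is Lemma 2 on $B$ with budget $\max(0,p-\mu(B^c))$, so the minimum is $\mathrm{lb}_\delta(p)$. Every test satisfies

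$$
\hat\mu(f\mathbf 1_B)\le\hat\mu(f)\le\hat\mu(f\mathbf 1_B)+\delta. \tag{3}
$$

Take the minimum of each of the three terms over tests with $\mu(f)\ge p$. ∎

**Proof of Theorem 7.**

(a) Apply Theorem 3 to the test "predict $y^*$" and to the test "do not predict $y'$".

(b) Under a maximal attack, the upper bound is attained by $1-g_{1-p'}$. This test equals $1$ on the cells after $\mathcal L_i$, is constant on $\mathcal L_i$, vanishes on the earlier cells, and has $\mu$-mass $p'$. Its $\hat\mu$-mass is the stated expression.

(c) Since $p\le1-p'$, we have $g_p\le g_{1-p'}$ pointwise. Predict $y^*$ with probability $g_p$, predict $y'$ with probability $1-g_{1-p'}$, and predict a third label otherwise.

(d) Take the maximum of each term of (3) over tests with $\mu(f)\le p'$. For the outer terms we may set $f=0$ outside $B$. This gives $\mathrm{ub}'\le\mathrm{ub}(p')\le\mathrm{ub}'+\delta$, which is the claim. ∎
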